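# Superlinear convergence of a structured BFGS method that learns its diagonal seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured L-BFGS methods with diagonal scaling model the Hessian as a known operator plus a diagonal plus a low-rank correction. We ask how fast such a method can converge if the true Hessian has the matching form $S+M+K$, where $S$ is known, but the diagonal operator $M$ and the compact operator $K$ are not. The classical theory of BFGS in Hilbert space needs $M$ in advance. We show that it suffices to fit the diagonal to secant pairs that have passed through the first loop of the two-loop recursion. The resulting method converges globally on non-convex problems and superlinearly at nondegenerate minimizers, with an explicit rate that does not depend on the dimension. For scalar unknowns and diagonal $S$ it uses one gradient per iteration. For the diffusion, elastic and curvature regularizers it uses a fixed number of additional gradients. On quadratics with $S=0$ and Hilbert–Schmidt $K$, the error after $n$ gradients is at most $(C\|K\|_{HS}^2/n)^{n/4}$, and we prove that no deterministic method does better, except for the value of $C$. We also construct a regularizer for which no deterministic method achieves superlinear convergence on this class.

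**Mathematics Subject Classification** 65J22 · 65K05 · 65K10 · 90C48 · 90C53 · 90C60

## 1 Introduction

### 1.1 Topic

We consider the minimization of
$$\mathcal J=\mathcal D+\mathcal S$$
over a Hilbert space $X$ of functions or sequences. The regularizer $\mathcal S$ is a convex quadratic with known Hessian $S$. Of the data term $\mathcal D$, only values and gradients are available.

For such problems Mannel and Aggrawal [16] proposed the L-BFGS method ROSE. Its seed is $D_k+S$, where the diagonal operator $D_k$ consists of safeguarded componentwise quotients formed from the last secant pair. On image registration problems ROSE is faster than its predecessor TULIP [17], in which $D_k$ is a scalar. Yet the general convergence theorems for the two methods are the same, and they give linear rates. An advantage of the diagonal is proved in [16] only for quadratic data terms whose Hessian is exactly diagonal.

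The Hessian approximations of ROSE have the form $S$ plus diagonal plus low rank. The natural problem class for a method of this kind is therefore
$$\nabla^2\mathcal J(x^*)=S+M+K,\qquad M\text{ diagonal},\quad K\text{ compact},\tag{1.1}$$
with $M$ and $K$ unknown. Mutual information, for example, has a Hessian of the form $M+K$, cf. Section 3.3. We determine what convergence rate is attainable on this class.

The difficulty is that secant pairs show only the sum $M+K$. If $z=(M+K)s$, the quotient $z/s$ differs from $M$ by $Ks/s$. This error is in general neither small nor compact, so low-rank updates cannot remove it. We avoid it by *deflating* each pair before it is used for the diagonal. The deflated steps form a Bessel sequence, so $K$ eventually does not see them. At the same time, the BFGS step is accurate whenever the seed is accurate on the deflated step. The diagonal does not have to converge to $M$ for this to work.

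### 1.2 Related work

In Hilbert space, BFGS converges superlinearly if the seed differs from the Hessian by a compact operator [6]. Otherwise the convergence can be merely linear [6, 21]. For (1.1) this requires knowing $M$. Rates of the form $(C/n)^{n/2}$ go back to Winther's analysis of conjugate gradients [22]. They are known for BFGS [10, 20] and for updates based on online learning [9], with constants or hypotheses that involve the dimension or the Frobenius norm of the initial error.

The closest earlier work that we know is on the pointwise quasi-Newton methods of Kelley, Northrup and Sachs [11, 12] for nonlinear equations. These update a multiplication operator from secant information, and for integral equations they do so in the presence of a compact part. To our knowledge, that theory is local and asymptotic, and it provides neither rates nor lower bounds.

Diagonal secant scalings are studied in [4, 16, 19], among others. Li and Yuan [15] recently bounded their error under a smallness condition on the row sums of the off-diagonal part and derived linear rates. The methods in [3, 13] compete with the best fixed diagonal preconditioner, whose rate is linear. We need no smallness of $K$.

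Our proofs borrow several tools. We use the compact representation of BFGS operators [2]. For quadratics, our deflated steps are the auxiliary sequence of the Kaczmarz algorithm, whose Bessel property is known from [7, 14]. Lemma 2.1 is a form of the standard energy estimate for recursive least squares [5]. Lemma 2.3 uses a decay argument in the spirit of [8], and the lower bounds use resisting oracles [18].

### 1.3 Main contributions

- We give a structured BFGS method that converges superlinearly for (1.1) from an arbitrary admissible initial diagonal and without any regularity of $M$, cf. Theorem 3.9.
- We obtain an explicit rate in terms of the singular values of $K$, cf. Theorem 3.8. Its constant is independent of the dimension and of $\|S\|$. With limited memory, the linear convergence factor tends to zero as the memory grows, which is false for scalar seeds.
- We prove that the rate is optimal among deterministic first-order methods, cf. Corollary 4.2. Compared with the classical rate for known $M$, the exponent is halved.
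- Our hypothesis on $S$ holds for the standard quadratic regularizers, cf. Lemma 2.3. Without such a hypothesis no deterministic method can guarantee superlinear convergence, cf. Theorem 4.3.

### 1.4 Organization and notation

Section 2 describes the method, Section 3 analyzes it, Section 4 contains the lower bounds, and Section 5 concludes.

Throughout, $X=L^2(\Omega,\mu;\mathbb R^p)$ for a $\sigma$-finite measure $\mu$. This includes $\mathbb R^n$ and $\ell^2$. We write $x^Ty$ for the inner product, $\|x\|$ for the norm, and $|\cdot|$ for Euclidean norms. For $f\in X$, $|f|$ is the function $\omega\mapsto|f(\omega)|$. The operator $S$ is bounded, symmetric and positive semi-definite.

An operator is *diagonal* if it multiplies by a bounded field of symmetric $p\times p$ matrices. We fix $b\ge1$ and denote by $\mathcal M$ the set of diagonal $D$ with $I\preceq D\preceq bI$. The lower bound $1$ is a normalization of $\mathcal J$. For a bounded operator $K$ let
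$$\sigma_i(K)=\inf\{\|K-F\|:\operatorname{rank}F<i\},\qquad \varepsilon_N(K)^2=\frac1N\sum_{i=1}^N\sigma_i(K)^2 .$$
Then $\varepsilon_N(K)\le\|K\|$ and $\varepsilon_N(K)^2\le\|K\|_{HS}^2/N$, and $\varepsilon_N(K)\to0$ if $K$ is compact.

## 2 The structured BFGS method DAISY

We normalize the stored pairs by $s_i^Ty_i=1$, which does not change the BFGS update. Let $V_k=(s_0,\dots,s_{k-1})$ and $Y_k=(y_0,\dots,y_{k-1})$, viewed as maps $\mathbb R^k\to X$. Let $R_k$ be the upper triangular part of $V_k^TY_k$, including its unit diagonal. By [2], the operator $B$ obtained from the seed $D+S$ by the $k$ BFGS updates satisfies $B^{-1}g=r+V_k\beta$, where
$$u=R_k^{-1}V_k^Tg,\qquad q=g-Y_ku,\qquad r=(D+S)^{-1}q,\qquad \beta=R_k^{-T}(u-Y_k^Tr).\tag{2.1}$$
This is the two-loop recursion, and $q$ is the output of its first loop. It follows that
$$g^TB^{-1}g=q^Tr+|u|^2>0\qquad\text{for }g\neq0.\tag{2.2}$$

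The method DAISY (deflated adaptive initialization from $s$ and $y$) runs in cycles. Each cycle starts at the last iterate of the previous one. We write $g_k=\nabla\mathcal J(x_k)$.

> **Algorithm DAISY (one cycle).** Input: $x_0\in X$, $D\in\mathcal M$, $\ell\in\mathbb N\cup\{\infty\}$, $c_s>0$, $c_g\in(0,\infty]$.
>
> Discard all stored and fitted pairs. For $k=0,1,2,\dots$:
>
> 1. If $g_k=0$, stop. Otherwise compute $u_k,q_k$ from (2.1) with $g=g_k$.
> 2. In the *probing variant*, fit $D$ to the probes of Section 2.3. In the *secant variant*, skip this line.
> 3. Let $D_k=D$, compute $r_k,\beta_k$ from (2.1), and let $d_k=-r_k-V_k\beta_k=-B_k^{-1}g_k$.
> 4. Let $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the first of $1,\frac12,\frac14,\dots$ with $\mathcal J(x_{k+1})\le\mathcal J(x_k)+\frac14t_kg_k^Td_k$.
> 5. Let $s=x_{k+1}-x_k$ and $y=g_{k+1}-g_k$. If $s^Ty\le c_s\|s\|^2$, end the cycle. Otherwise store $(s_k,y_k)=(s,y)/\sqrt{s^Ty}$.
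> 6. Let $\tilde u_k=R_k^{-1}V_k^Ty_k$, $\ \tilde s_k=s_k-V_k\tilde u_k$ and $\tilde y_k=y_k-Y_k\tilde u_k$.
> 7. Fit $D$ to the pair $(\tilde s_k,\ \tilde y_k-S\tilde s_k)$.
> 8. If $k+1=\ell$ or $\sum_{i\le k+1}(i+1)\|g_i\|^2>c_g$, end the cycle.

The test in line 5 is the cautious test used in [16]. The essential differences from ROSE are in lines 2, 6 and 7. Also, the memory is limited by restarts instead of a sliding window.

### 2.1 Choice of $D_k$

For a bounded operator $A$ let
$$[A]^2=\sum\|Av'\|^2,$$
where the sum runs over the pairs $(v',z')$ fitted so far in the current cycle. To *fit* $D$ to a new pair $(v,z)$ means to replace it by
$$D^+\in\operatorname*{argmin}_{D'\in\mathcal M}\ [D'-D]^2+\|D'v-z\|^2.\tag{2.3}$$
A minimizer exists because $\mathcal M$ is weak-$*$ compact in $L^\infty$ and the objective is weak-$*$ lower semicontinuous. The problem decouples over $\omega$ and involves the past only through the matrix field $\Sigma(\omega)=\sum v'(\omega)v'(\omega)^T$.

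For $p=1$, $D^+$ is the projection of $(\Sigma D+vz)/(\Sigma+v^2)$ onto $[1,b]$, and we may keep $D$ where the denominator vanishes. For the first pair of a cycle this is the first of the two formulas in [16].

**Lemma 2.1.** *For every $M\in\mathcal M$, the first $n$ fits of a cycle satisfy*
$$\sum\bigl([D^+-D]^2+\|D^+v-z\|^2\bigr)\le\sum\|Mv-z\|^2,$$
*where each seminorm is the one in force just before the respective fit.*

*Proof.* The objective $\phi$ in (2.3) is a convex quadratic with second-order part $[A]_+^2=[A]^2+\|Av\|^2$, which is the seminorm after the fit. Optimality of $D^+$ gives $\phi(D^+)+[M-D^+]_+^2\le\phi(M)$, that is,
$$[D^+-D]^2+\|D^+v-z\|^2+[M-D^+]_+^2\le[M-D]^2+\|Mv-z\|^2 .$$
These inequalities telescope, and the initial seminorm is zero. ∎

### 2.2 Deflation

The last column of $R_{k+1}^{-1}$ is $(-\tilde u_k,1)$. Hence
$$(\tilde s_0,\dots,\tilde s_{k-1})=V_kR_k^{-1},\qquad(\tilde y_0,\dots,\tilde y_{k-1})=Y_kR_k^{-1}.\tag{2.4}$$
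The first loop is therefore the map $W_k=I-Y_kR_k^{-1}V_k^T=I-\sum_{i<k}\tilde y_is_i^T$. From $W_ky_k=\tilde y_k$ we get $W_{k+1}y_k=0$. Thus $q_{k+1}=W_{k+1}g_{k+1}=W_{k+1}g_k$, that is,
$$q_{k+1}=q_k-(s_k^Tg_k)\,\tilde y_k.\tag{2.5}$$

### 2.3 Probing and local regularizers

If $S$ is not diagonal, the solve with $D_k+S$ can move the step to a part of $\Omega$ where no curvature has been observed. The probing variant explores that part first.

**Definition 2.2.** We call $S$ *local* with *majorant* $G$ if $G$ is a bounded linear operator on $L^2(\Omega,\mu)$ such that
$$|(D+S)^{-1}f|\le G|f|\quad\text{a.e.}\qquad\text{for all }D\in\mathcal M,\ f\in X .$$

A majorant preserves the pointwise order. In line 2 we compute
$$\bar r_k=(I+S)^{-1}q_k,\qquad w_k=|\bar r_k|+(b-1)G|\bar r_k| .$$
Let $e_1,\dots,e_p$ be the unit vectors of $\mathbb R^p$. For $j=1,\dots,p$ we orthonormalize $w_ke_j$ against all earlier probe directions of the cycle. Unless the remainder is zero, this gives a new probe direction $v$, and we fit $D$ to $(v,z)$, where
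$$z=\frac{\nabla\mathcal D(x_k+hv)-\nabla\mathcal D(x_k)}{h},\qquad h=\|g_k\| .$$
Since $r_k=\bar r_k-(D_k+S)^{-1}(D_k-I)\bar r_k$, we have, whatever the outcome of these fits,
$$|r_k|\le w_k\quad\text{a.e.}\tag{2.6}$$

**Lemma 2.3.** *In the following cases $S$ is local. In 2) and 3), $\mu$ is a multiple of the counting measure.*

1) *$S$ is diagonal. Then $G=I$ is a majorant.*

2) *$\Omega$ is finite, and $S$ acts on each of the $p$ components by the same symmetric positive semi-definite matrix $T$ with non-positive off-diagonal entries. Then $G=(I+T)^{-1}$ is a majorant, and $\|G\|\le1$.*

3) *$\Omega$ is $\mathbb Z^m$ or a periodic grid $(\mathbb Z/n\mathbb Z)^m$, and $S=\alpha T$ with $\alpha\geq0$. Here $T$ is the convolution with a finite stencil whose symbol satisfies $c|\xi|^aI\preceq\hat T(\xi)\preceq c^{-1}|\xi|^aI$ on $[-\pi,\pi]^m$, for some $c>0$ and an even integer $a>m/2$. Then there is a majorant whose norm is bounded independently of $\alpha$ and $n$.*

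*Proof.* Part 1) is clear.

For 2), let $v=(D+S)^{-1}f$. Multiplying the equation at $\omega$ by $v(\omega)/|v(\omega)|$ gives $((I+T)|v|)(\omega)\le|f(\omega)|$. The same holds trivially if $v(\omega)=0$. The inverse of the M-matrix $I+T$ has non-negative entries, so the claim follows.

For 3), first let $\Omega=\mathbb Z^m$. Constants depend only on $b$ and the stencil. Let $\lambda=\max\{1,\alpha^{1/a}\}$, and let $\Gamma$ be the convolution kernel of $A=(bI+S)^{-1}$. The trigonometric polynomial $\hat T$ vanishes to order $a$ at zero. For $\xi\in[-\pi,\pi]^m$ and $|\eta|\le1/\lambda$ we thus have
$$bI+\alpha\hat T(\xi)\succeq C^{-1}(1+|\lambda\xi|^a)I,\qquad\alpha\|\hat T(\xi+i\eta)-\hat T(\xi)\|\le C\lambda|\eta|(1+|\lambda\xi|^a).$$
So there is $\gamma>0$ such that the symbol of $A$ is analytic and bounded by $C/(1+|\lambda\xi|^a)$ for $|\eta|\le2\gamma/\lambda$.

Let $\varphi(\omega)=\gamma|\omega|_\infty/\lambda$. We shift the contour by $\pm2\gamma/\lambda$ along each axis and use Plancherel's theorem and $2a>m$. This gives the first of the bounds
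$$\|e^{2\varphi}\Gamma\|_{\ell^2}^2\le C\lambda^{-m},\qquad\|e^{\varphi}\Gamma\|_{\ell^1}\le C,$$
and the second follows by the Cauchy–Schwarz inequality.

Now $(D+S)^{-1}=\sum_{j\ge0}(A(bI-D))^jA$. For $j\ge1$, the kernel of the $j$-th term at $(\omega,\omega')$ is bounded by both
$$C\lambda^{-m}(1-1/b)^j\qquad\text{and}\qquad C^j\lambda^{-m}e^{-\varphi(\omega-\omega')}.$$
The first bound uses $\|\Gamma\|_{\ell^2}$ for the two outer factors $A$ and the operator norm for the rest. The second uses the subadditivity of $\varphi$ and Young's inequality.

Take the geometric mean of the two bounds, with weight $\vartheta>0$ on the second. If $\vartheta$ is small, it is summable over $j$. Hence the kernel of $(D+S)^{-1}$ is dominated by $\|\Gamma(\cdot)\|+C\lambda^{-m}e^{-\vartheta\varphi}$, evaluated at $\omega-\omega'$. This function has $\ell^1$ norm at most $C$, and convolution with it is a majorant.

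A summable kernel also inverts $D+S$ on bounded sequences. On a periodic grid we may therefore extend $D$ and $f$ periodically and use the periodized majorant. ∎

## 3 Convergence results

In Theorems 3.2 and 3.9 the iterates are numbered consecutively across cycles. Elsewhere, indices refer to a single cycle.

### 3.1 Global convergence of Algorithm DAISY

**Assumption 3.1.** The objective $\mathcal J$ is bounded below and has a Lipschitz continuous gradient, and $c_g<\infty$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Then DAISY either stops at a stationary point or generates iterates with $\nabla\mathcal J(x_k)\to0$.*

*Proof.* By (2.2), $d_k$ is a descent direction, so the line search terminates. Let $\epsilon>0$ and consider an iteration with $\|g_k\|\ge\epsilon$. By line 8, at most $c_g/\epsilon^2$ pairs are stored. By line 5, each satisfies $\|s_i\|^2\le1/c_s$ and $\|y_i\|\le L\|s_i\|$, where $L$ is the Lipschitz constant. The direct and inverse BFGS formulas therefore give $\|B_k\|,\|B_k^{-1}\|\le C_\epsilon$, with $C_\epsilon$ independent of the iteration.

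Thus $-g_k^Td_k\ge\max\{\|g_k\|^2,\|d_k\|^2\}/C_\epsilon$. The descent lemma yields $t_k\ge\min\{1,3/(4LC_\epsilon)\}$, so $\mathcal J$ decreases by a fixed positive amount. This can happen only finitely often. ∎

### 3.2 Rate of convergence of Algorithm DAISY

**Assumption 3.3.** There are $x^*\in X$ and $\kappa\ge b$ with the following properties.

1) We have $\nabla\mathcal J(x^*)=0$, and $\mathcal J$ has a Lipschitz continuous Hessian near $x^*$.

2) The operator $H=\nabla^2\mathcal J(x^*)$ satisfies $\kappa^{-1}(I+S)\preceq H\preceq\kappa(I+S)$, and $c_s<1/\kappa$.

3) If the secant variant is used, then $p=1$ and $S$ is diagonal. If the probing variant is used, then $S$ is local and $\|G\|\le\kappa$.

We fix any $M\in\mathcal M$ and put $K=H-S-M$. Neither is known to the algorithm, and $K$ need not be compact for now. Steps are measured by $\|v\|_H=(v^THv)^{1/2}$ and gradients by $\|g\|_*=(g^TH^{-1}g)^{1/2}$. We use without further mention that
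$$\|v\|\le\sqrt\kappa\,\|v\|_H,\qquad\|g\|_*\le\sqrt\kappa\,\|g\|,\qquad\kappa^{-1}H\preceq D+S\preceq\kappa^2H\quad(D\in\mathcal M).$$
The quantities of interest are
$$\theta_k=\frac{\|g_{k+1}\|_*}{\|g_k\|_*},\qquad\chi_k=\frac{\|g_k+Hd_k\|_*}{\|g_k\|_*}.$$

#### 3.2.1 Estimates for one cycle

Let Assumption 3.3 hold and consider a cycle that has stored $N$ pairs. Let $n_k=y_k-Hs_k$ and $E_k=(n_0,\dots,n_{k-1})$. Let $\delta_k$ be the largest of $\|n_k\|$ and the errors $\|z-(M+K)v\|$ of the probes in iteration $k$. We put
$$\Delta^2=\sum_{k<N}(k+1)\delta_k^2 .$$
For quadratics, $\Delta=0$. In this subsection, $C$ denotes constants that depend only on $\kappa$, $p$ and an upper bound for $\Delta$.

**Lemma 3.4.** *Let $k\le N$ and omit the index $k$ from $V,Y,R,E$.*

1) *For all $c\in\mathbb R^k$,*
$$|R^{-1}c|+\|YR^{-1}c\|_*+\|VR^{-1}c\|_H+\|VR^{-T}c\|_H\le C|c| .$$

2) *For all $D\in\mathcal M$ and $g\in X$, the vectors in (2.1) satisfy $|u|+\|q\|_*+\|r\|_H+|\beta|\le C\|g\|_*$. Moreover, $C^{-1}H\preceq B\preceq CH$.*

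*Proof.* Since $s_i^Ty_i=1$, we have $\|s_i\|_H^2+\|y_i\|_*^2=2+\|n_i\|_*^2$ and $\|s_i\|_H\|y_i\|_*\ge1$. So both norms lie in $[C^{-1},C]$. Comparing entries shows that
$$V^THV=R+R^T-I+F,\tag{3.1}$$
where $F$ is symmetric with $F_{ij}=-s_i^Tn_j$ for $i\le j$. In particular, $\|F\|_{HS}\le C\Delta$. Also $\|E\|_{HS}\le\Delta$.

*Proof of 1).* Let $R\xi=c$ and $v_i=\sum_{j\ge i}\xi_jy_j$. Then $s_i^Tv_i=c_i$ and $s_i^Tv_{i+1}=c_i-\xi_i$. The latter implies $\|v_i\|_*\le C(|c_i|+\|v_{i+1}\|_*)$. Using $H^{-1}y_i=s_i+H^{-1}n_i$ we obtain
$$\|v_i\|_*^2-\|v_{i+1}\|_*^2=\xi_i\,y_i^TH^{-1}(v_i+v_{i+1})\le\xi_i(2c_i-\xi_i)+C\delta_i|\xi_i|\bigl(|c_i|+\|v_{i+1}\|_*\bigr).$$
By Young's inequality,
$$\|v_i\|_*^2+\tfrac12\xi_i^2\le(1+C\delta_i^2)\|v_{i+1}\|_*^2+Cc_i^2 .$$
As $v_k=0$, this gives $\max_i\|v_i\|_*\le C|c|$. Summing over $i$ then gives $|\xi|\le C|c|$. Since $Y\xi=v_0$ and $HV\xi=Y\xi-E\xi$, the first three terms are bounded.

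If instead $R^T\xi=c$, then again $|\xi|\le C|c|$, and (3.1) yields $\|V\xi\|_H^2=2\xi^Tc-|\xi|^2+\xi^TF\xi\le C|c|^2$.

*Proof of 2).* By 1), $u=(VR^{-T})^Tg$ satisfies $|u|\le C\|g\|_*$. From (3.1) and $Ru=V^Tg$ we get
$$\|Vu\|_H^2=2(Vu)^Tg-|u|^2+u^TFu.\tag{3.2}$$
Hence $\|Vu\|_H\le C\|g\|_*$. This bounds $q=g-HVu-Eu$, then $r$, and then $\beta=R^{-T}u-(YR^{-1})^Tr$.

Conversely, inserting $g=q+HVu+Eu$ into (3.2) gives
$$\|Vu\|_H^2=|u|^2-u^TFu-2(Vu)^T(q+Eu).$$
So $\|Vu\|_H$, and with it $\|g\|_*$, is at most $C(|u|+\|q\|_*)$. By (2.2), $g^TB^{-1}g$ is therefore comparable to $\|g\|_*^2$. ∎

The proof uses only the normalization of the pairs and the bound for $\Delta$. It therefore applies also to the pairs $i+1,\dots,N-1$, for any $i$.

We write $d_k=\lambda_ks_k$. By Lemma 3.4, $C^{-1}\|g_k\|_*\le\lambda_k\le C\|g_k\|_*$. The next lemma shows that the quality of a step is governed by the error of the seed on the deflated pair,
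$$\nu_k=\tilde y_k-(D_k+S)\tilde s_k .$$

**Lemma 3.5.** *The following hold for $k<N$.*

1) *We have $\chi_k\le C(\|\nu_k\|+\zeta_k)$, with numbers $\zeta_k\geq 0$ that satisfy $\sum_{k<N}\zeta_k^2\le C\Delta^2$.*

2) *We have $r_k+\lambda_k\tilde s_k=\sum_{i<k}c_i\tilde s_i$ for some $c\in\mathbb R^k$ with $|c|\le C\|g_k\|_*$.*

*Proof.* We again omit the index $k$ from $V,Y,R,E,W$.

*Proof of 1).* Apply (2.1) to $g=y_k$. Then $u=\tilde u_k$, $q=\tilde y_k$ and $r=\tilde s_k+(D_k+S)^{-1}\nu_k$. With $R\tilde u_k=V^Ty_k$ this gives
$$B_k^{-1}y_k-s_k=W^T(D_k+S)^{-1}\nu_k+VR^{-T}z_k,$$
where
$$z_k=(Y^TV-R-R^T+I)\tilde u_k-(Y^Ts_k-V^Ty_k).$$
By Lemma 3.4 2), $W$ is bounded in $\|\cdot\|_*$, so $W^T$ is bounded in $\|\cdot\|_H$. Moreover,
$$g_k+Hd_k=\lambda_k\bigl(B_k(B_k^{-1}y_k-s_k)-n_k\bigr).$$
Thus the estimate for $\chi_k$ holds with $\zeta_k=|z_k|+\delta_k$.

Let $\Theta$ be the strictly upper triangular $N\times N$ matrix with entries
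$$\Theta_{ij}=y_i^Ts_j-s_i^Ty_j=n_i^Ts_j-s_i^Tn_j\qquad(i<j).$$
Its leading $k\times k$ block is $Y^TV-R-R^T+I$. Hence $-z_k$, padded with zeros, is column $k$ of $\Theta R_N^{-1}$. It remains to show $\|\Theta R_N^{-1}\|_{HS}\le C\Delta$.

The entries $s_i^Tn_j$, $i<j$, form a matrix of Hilbert–Schmidt norm at most $C\Delta$, and $R_N^{-1}$ is bounded. The entries $n_i^Ts_j$ contribute $n_i^TV'(R')^{-1}$ to row $i$, where $V'$ and $R'$ are built from the pairs $i+1,\dots,N-1$. By Lemma 3.4 1) this row has norm at most $C\delta_i$, which proves the claim.

*Proof of 2).* From $\lambda_ks_k=-r_k-V\beta_k$ we get $r_k+\lambda_k\tilde s_k=VR^{-1}c$ with $c=-R\beta_k-\lambda_kV^Ty_k$. By (2.4) this has the required form.

Insert $\lambda_ky_k=-Hr_k-HV\beta_k+\lambda_kn_k$ and use (3.1), $HV=Y-E$ and $R^T\beta_k=u_k-Y^Tr_k$. The result is
$$c=u_k-E^Tr_k-(I-F)\beta_k-\lambda_kV^Tn_k .$$
Since $|V^Tn_k|\le C\sqrt k\,\delta_k\le C$, Lemma 3.4 2) bounds each term by $C\|g_k\|_*$. ∎

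We now combine these facts with the least squares estimate.

**Lemma 3.6.** *Let $\Xi=\sum_{i=1}^N\sigma_i(K)^2+\Delta^2$. The probing variant and the secant variant satisfy, respectively,*
$$\sum_{k=0}^{N-1}\chi_k^2\le C\,\Xi\qquad\text{and}\qquad\sum_{k=1}^{N-1}\min\{1,\theta_{k-1}\}^2\chi_k^2\le C\,\Xi .$$

*Proof.* We first bound the right-hand side in Lemma 2.1. By (2.4), the residuals $z-Mv$ of the deflated pairs are the columns of $E_NR_N^{-1}+KV_NR_N^{-1}$. The operator $V_NR_N^{-1}$ has norm at most $C$ and rank at most $N$, so the squared norms of these columns sum to at most $C\Xi$. The probe directions are orthonormal and there are at most $pN$ of them. They therefore contribute at most $2\sum_{i\le pN}\sigma_i(K)^2+2p\Delta^2\le C\Xi$.

Let $[\cdot]_k$ be the seminorm just before line 7 of iteration $k$, and let $D_k^+$ be the result of that line. Put
$$A_k=D_k^+-D_k,\qquad\rho_k=\tilde y_k-(D_k^++S)\tilde s_k .$$
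Then $\nu_k=\rho_k+A_k\tilde s_k$, and Lemma 2.1 gives
$$\sum_{k<N}\bigl([A_k]_k^2+\|\rho_k\|^2\bigr)\le C\,\Xi.\tag{3.3}$$
By Lemma 3.5 1) it remains to estimate $\|A_k\tilde s_k\|$. For any bounded $A$, Lemma 3.5 2) and the Cauchy–Schwarz inequality yield
$$\bigl|\,\lambda_k\|A\tilde s_k\|-\|Ar_k\|\,\bigr|\le C\|g_k\|_*[A]_k.\tag{3.4}$$

*Probing variant.* Each $w_ke_j$ is a combination of the orthonormal probe directions fitted so far, so $\|A_kw_ke_j\|\le\|w_k\|[A_k]_k$. Also $\|w_k\|\le C\|q_k\|_*\le C\|g_k\|_*$. As $A_k$ is diagonal, (2.6) implies
$$\|A_kr_k\|^2\le\sum_{j=1}^p\|A_kw_ke_j\|^2\le C\|g_k\|_*^2[A_k]_k^2 .$$
By (3.4), $\|A_k\tilde s_k\|\le C[A_k]_k$, and (3.3) proves the claim.

*Secant variant.* Let $k\ge1$ and $\tau=s_{k-1}^Tg_{k-1}$, so that $|\tau|\le C\|g_{k-1}\|_*$. Here $D_k=D_{k-1}^+$, so (2.5) gives
$$r_k=(D_k+S)^{-1}(D_{k-1}+S)r_{k-1}-\tau\tilde s_{k-1}-\tau(D_k+S)^{-1}\rho_{k-1}.$$
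The operators in this formula multiply by scalar functions bounded by $b$, and they commute with $A_k$. We have $\|A_k\tilde s_{k-1}\|\le[A_k]_k$, and (3.4) for the index $k-1$ gives $\|A_kr_{k-1}\|\le C\|g_{k-1}\|_*[A_k]_k$. Therefore
$$\|A_kr_k\|\le C\|g_{k-1}\|_*\bigl([A_k]_k+\|\rho_{k-1}\|\bigr).$$
Now (3.4) for the index $k$ yields
$$\min\{1,\theta_{k-1}\}\,\|A_k\tilde s_k\|\le C\bigl([A_k]_k+\|\rho_{k-1}\|\bigr),$$
and (3.3) proves the claim. ∎

#### 3.2.2 Superlinear convergence

The following lemma passes from $\chi_k$ to $\theta_k$.

**Lemma 3.7.** *Let Assumption 3.3 hold and let $C_1\ge1$. There are a ball $U$ around $x^*$ and a constant $L$ such that the following holds whenever $x_k\in U$ and $C_1^{-1}H\preceq B_k\preceq C_1H$. The pair in line 5 is stored, $\delta_k\le L\|g_k\|_*\le1$, and*
$$\mathcal J(x_{k+1})-\mathcal J(x^*)\le\Bigl(1-\frac1{8C_1^2}\Bigr)\bigl(\mathcal J(x_k)-\mathcal J(x^*)\bigr),\qquad\theta_k\le6C_1\chi_k+L\|g_k\|_*,\qquad\chi_k\le2C_1 .$$
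*For quadratic $\mathcal J$ we may take $U=X$ and $L=0$.*

*Proof.* Let $\gamma=\|g_k\|_*$ and $\psi=-g_k^Td_k$. Then $\|d_k\|_H\le C_1\gamma$, which bounds $\chi_k$, and $\psi\ge\max\{\gamma^2,\|d_k\|_H^2\}/C_1$. If $U$ is small, then $\|x_k-x^*\|=O(\gamma)$ and
$$\tfrac14\|\nabla\mathcal J(x)\|_*^2\le\mathcal J(x)-\mathcal J(x^*)\le\|\nabla\mathcal J(x)\|_*^2\qquad(x\in U).\tag{3.5}$$
All trial points and probes lie within $O(\gamma)$ of $x^*$, where the Hessian is $H+O(\gamma)$. Since $c_s<1/\kappa$, the pair is stored for small $U$, and $\delta_k=O(\gamma)$. Furthermore,
$$\mathcal J(x_k+td_k)-\mathcal J(x_k)\le-t\psi+\tfrac58t^2\|d_k\|_H^2\qquad(0\le t\le1).$$
So the test in line 4 holds whenever $t\|d_k\|_H^2\le\frac65\psi$. It follows that $t_k\ge1/(2C_1)$ and that $\mathcal J$ decreases by at least $\gamma^2/(8C_1^2)$. With (3.5) this gives the contraction.

Next, $\|d_k\|_H^2=\psi+d_k^T(g_k+Hd_k)\le(1+C_1\chi_k)\psi$. Thus $t_k=1$ if $5C_1\chi_k\le1$, and in every case $1-t_k\le5C_1\chi_k$. The bound for $\theta_k$ follows from
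$$g_{k+1}=(1-t_k)g_k+t_k(g_k+Hd_k)+O(\gamma^2).\qquad∎$$

**Theorem 3.8.** *Let Assumption 3.3 hold. There is a constant $C$ that depends only on $\kappa$ and $p$, and there are a neighborhood $U_0$ of $x^*$ and a constant $L_0$, both of which may depend on the problem, with the following property. A cycle that starts in $U_0$, with any $D\in\mathcal M$, ends only when $k+1=\ell$ or when it reaches $x^*$. Its iterates satisfy*
$$\frac{\|g_N\|_*}{\|g_0\|_*}\le\Bigl(C\varepsilon_N(K)^2+\frac{L_0\|g_0\|^2}{N}\Bigr)^{N/2}\qquad\text{in the probing variant,}$$
$$\frac{\|g_N\|_*}{\|g_0\|_*}\le\Bigl(C\varepsilon_N(K)^2+\frac{L_0\|g_0\|^2}{N}\Bigr)^{N/4}\qquad\text{in the secant variant, for even }N.$$
*If $\mathcal J$ is quadratic and $c_g=\infty$, we may take $U_0=X$ and $L_0=0$. In that case the estimates also hold if the line search is replaced by $t_k=1$.*

*Proof.* Let $C_1$ be the constant of Lemma 3.4 2) for $\Delta\le1$. Take $U$ and $L$ from Lemma 3.7, and let $\varrho^2=1-1/(8C_1^2)$. We show by induction that Lemma 3.7 applies in every iteration, provided $U_0\subset U$ is small. For $k=0$ this is clear.

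Suppose that it applies in iterations $0,\dots,k$. By (3.5), $\|g_i\|_*\le2\varrho^i\|g_0\|_*$ for $i\le k$. The path from $x_0$ to $x_{k+1}$ therefore has length $O(\|g_0\|)$, uniformly in $k$. Hence $x_{k+1}\in U$, and the gradient bound extends to $i=k+1$. It follows that
$$\sum_{i\le k}(i+1)\delta_i^2=O(\|g_0\|^2),\qquad\sum_{i\le k+1}(i+1)\|g_i\|^2=O(\|g_0\|^2),$$
again uniformly in $k$. For small $U_0$ the first sum is at most $1$ and the second is at most $c_g$. So the cycle continues unless $k+1=\ell$, and Lemma 3.4 completes the induction.

Lemma 3.7 also gives $\theta_k\le C$, hence $\theta_k\le C\min\{1,\theta_k\}$. Lemmas 3.6 and 3.7 now show that
$$\sum_{k=0}^{N-1}\theta_k^2,\qquad\text{respectively}\qquad\sum_{k=1}^{N-1}(\theta_{k-1}\theta_k)^2,\tag{3.6}$$
is at most $CN\varepsilon_N(K)^2+O(\|g_0\|^2)$. The estimates follow from the inequality of arithmetic and geometric means, applied to all terms of the first sum and to the terms with odd $k$ of the second.

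For quadratics, $\Delta=0$ and no localization is needed. With $t_k=1$ we then have $\theta_k=\chi_k\le C$, so the same argument applies. ∎

**Theorem 3.9.** *Let Assumption 3.3 hold with $c_g<\infty$, and let DAISY generate an infinite sequence that converges to $x^*$.*

1) *If $\ell=\infty$, there are only finitely many cycles. If in addition $K$ is compact, then $\|x_k-x^*\|^{1/k}\to0$.*

2) *If $\ell=\infty$ and $K$ is Hilbert–Schmidt, the probing variant converges q-superlinearly and the secant variant converges two-step q-superlinearly. More precisely, they satisfy, respectively,*
$$\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty\qquad\text{and}\qquad\sum_k\frac{\|x_{k+2}-x^*\|^2}{\|x_k-x^*\|^2}<\infty .$$

3) *If $\ell$ is finite and even, then $\limsup_k\|x_k-x^*\|^{1/k}$ is at most $C\varepsilon_\ell(K)$ in the probing variant and at most $C\varepsilon_\ell(K)^{1/2}$ in the secant variant. Here $C$ depends only on $\kappa$ and $p$.*

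*Proof.* Near $x^*$, the quantities $\|x-x^*\|$ and $\|\nabla\mathcal J(x)\|_*$ are comparable.

Let $\ell=\infty$. If there were infinitely many cycles, one would start in $U_0$ and would never end. So there is a last cycle. In it, $\sum_k(k+1)\|g_k\|^2\le c_g$ by line 8, and $\delta_k=O(\|g_k\|+\|g_{k+1}\|)$ for large $k$. Thus $\Delta$ is bounded uniformly in $N$. Lemmas 3.4 and 3.6 therefore hold with constants independent of $N$, and Lemma 3.7 applies for all large $k$.

Consequently, the relevant sum in (3.6) is $O(1+N\varepsilon_N(K)^2)$. It is $o(N)$ if $K$ is compact. This gives 1) by the inequality of arithmetic and geometric means and the boundedness of $(\theta_k)$. It is bounded if $K$ is Hilbert–Schmidt, which gives 2).

For finite $\ell$, all late cycles start in $U_0$, and within each of them $\|g_i\|_*\le2\|g_0\|_*$. So 3) follows from Theorem 3.8 with $N=\ell$. ∎

**Remark 3.10.**

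1) If $\mathcal J$ is strongly convex and Assumption 3.1 holds, Theorem 3.2 gives $x_k\to x^*$ from every starting point.

2) Theorem 3.8 does not require compactness. For nearly diagonal Hessians it gives the factor $C\|K\|$ per iteration or per two iterations, which is the kind of robustness anticipated in [16]. For quadratics with $K=0$ it gives termination after at most two steps.

3) Scalar seeds cannot achieve Theorem 3.9, whatever the memory. Take $X=L^2(0,\pi)$, $S=K=0$, $M=4+2\cos\omega$ and $c_i=\sqrt{2/\pi}\,\sin((i+1)\omega)$. Let $\mathcal J(x)=\frac12x^TMx-c_0^Tx$ and $x_0=0$. Since $Mc_i=c_{i-1}+4c_i+c_{i+1}$, scalar seeds keep $x_k$ in the span of $c_0,\dots,c_{k-1}$. But $|c_k^Tx^*|=(2-\sqrt3)^{k+1}$.

### 3.3 Application to image registration

Let $\Omega$ be a grid, let $\mu$ assign to each point its cell volume, and let $x(\omega)\in\mathbb R^p$ be the displacement at $\omega$. The sum of squared differences, normalized cross-correlation and mutual information with Parzen windows all have the form
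$$\mathcal D(x)=\Phi\Bigl(\int_\Omega\Psi(\omega,x(\omega))\,d\mu\Bigr),$$
where $\Psi$ has finitely many components. For mutual information they correspond to the bins of the joint histogram.

For smooth $\Phi$ and $\Psi$, the chain rule gives $\nabla^2\mathcal D=M+K$ with $M(\omega)=\sum_j\partial_j\Phi\,\nabla_x^2\Psi_j(\omega,x(\omega))$ and $K=A^T\nabla^2\Phi\,A$, where $Av=\int\nabla_x\Psi\,v\,d\mu$. Hence
$$\|K\|_{HS}\le\|\nabla^2\Phi\|\int_\Omega\|\nabla_x\Psi\|_{HS}^2\,d\mu ,$$
a bound that does not involve the number of pixels.

Lemma 2.3 2) covers the diffusion regularizer. Lemma 2.3 3) covers the elastic ($a=2$) and curvature ($a=4$) regularizers on periodic grids in two and three dimensions, uniformly in the mesh size and the regularization parameter.

In registration, $M(\omega)$ is often singular or indefinite. To have $M\in\mathcal M$ after scaling, one must then move a zero-order term of the regularizer into $\mathcal D$, and $\kappa$ depends on the size of that term.

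## 4 Lower bounds

In this section $X=\ell^2$, $p=1$ and $\mathcal J(x)=\frac12x^THx-f^Tx$ with a known unit vector $f$. A *deterministic method* produces points $x_0=0,x_1,x_2,\dots$, where $x_t$ is an arbitrary function of the values and gradients of $\mathcal J$ at $x_0,\dots,x_{t-1}$. It may know $S$ and all parameters of the problem class.

Both proofs use the following construction. Let $P_t$ be the orthogonal projector onto the span of $x_0,\dots,x_t$, and let $Q_t=I-P_t$. We start from an operator $H_0$. When the method announces $x_t$ with $t\geq1$, we choose a symmetric operator $Z_t$ and answer according to
$$H_t=H_{t-1}+Q_{t-1}Z_tQ_{t-1}.$$
Later changes do not affect the product with $x_t$. The method therefore produces the same points for the final operator $H$, or for the strong limit $H$ of the $H_t$. We have $H=\bar H+\sum_tK_t$ with
$$\bar H=H_0+\sum_tZ_t,\qquad K_t=-P_{t-1}Z_t-Q_{t-1}Z_tP_{t-1},\qquad\|K_t\|_{HS}\le2\|Z_tP_{t-1}\|_{HS}.\tag{4.1}$$
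The coordinate projector of an index set $\Omega_i$ is denoted by $\Pi_i$.

### 4.1 Optimality of the rate

**Theorem 4.1.** *Let $S=0$, $b=2$, $N\in\mathbb N$ and $0<\epsilon\le\frac18$. For every deterministic method there are $M\in\mathcal M$ and a symmetric $K$ with $\|K\|\le3\epsilon$ and $\|K\|_{HS}^2\le3N\epsilon^2$ such that, for $H=M+K$ and $f=(1,1,0,\dots)/\sqrt2$,*
$$\|x_t-x^*\|\ge\tfrac12(\epsilon/4)^N\qquad\text{for all }t\le2N .$$

*Proof.* Let $\eta>0$ be small, $H_0=I$ and $\Omega_0=\{1,2\}$. We choose further disjoint two-element sets $\Omega_1,\dots,\Omega_N$ and write $f_i=1_{\Omega_i}/\sqrt2$. For $i=0,\dots,N-1$ we proceed as follows.

- After $x_{2i+1}$ is announced, choose a unit vector $h_i$ supported in $\Omega_i$ and orthogonal to $Q_{2i}x_{2i+1}$. Let $Z_{2i+1}$ be the projector onto a coordinate of $\Omega_i$ at which $|h_i|$ is smallest.
- After $x_{2i+2}$ is announced, choose $\Omega_{i+1}$ with $\|\Pi_{i+1}P_{2i+2}\|_{HS}\le\eta$. This is possible since $P_{2i+2}$ has finite rank. Let $Z_{2i+2}=\epsilon(h_if_{i+1}^T+f_{i+1}h_i^T)$.

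Both $P_{2i+1}h_i=P_{2i}h_i$ and $P_{2i+1}f_{i+1}$ have norm at most $\eta$. Hence $\|Z_tP_{t-1}\|_{HS}\le\eta$ for all $t$, and (4.1) gives $\|H-\bar H\|_{HS}\le4N\eta$.

Let $M=I+\sum_iZ_{2i+1}\in\mathcal M$. The operator $\bar H-M$ has norm at most $2\epsilon$ and squared Hilbert–Schmidt norm $2N\epsilon^2$. For small $\eta$, $K=H-M$ therefore satisfies the stated bounds, and $H,\bar H\succeq\frac12I$.

Let $\bar x=\bar H^{-1}f$, and denote by $\bar x_i$ and $M_i$ the restrictions to $\Omega_i$. The operator $\bar H$ is block tridiagonal. Elimination from the last block gives
$$\bar x_i=\tau_iT_i^{-1}f_i,\qquad\tau_0=1,\qquad\tau_{i+1}=-\epsilon\,h_i^T\bar x_i .$$
Here the Schur complements are positive definite and have the form $T_N=I$ and $T_i=M_i-\gamma_ih_ih_i^T$ with $\gamma_i\ge0$. By the Sherman–Morrison formula and the choice of $Z_{2i+1}$,
$$|h_i^TT_i^{-1}f_i|=\frac{|h_i^TM_i^{-1}f_i|}{1-\gamma_ih_i^TM_i^{-1}h_i}\ge|h_i^TM_i^{-1}f_i|\ge\frac{\max|h_i|}{2\sqrt2}\ge\frac14 .$$
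Thus $|f_N^T\bar x|=|\tau_N|\ge(\epsilon/4)^N$. For $t\le2N$ we have $Q_{2N}x_t=0$, so
$$\|x_t-x^*\|\ge|f_N^TQ_{2N}x^*|\ge|f_N^T\bar x|-\|x^*-\bar x\|-\eta\|x^*\|\ge(\epsilon/4)^N-(16N+2)\eta .$$
It remains to take $\eta$ small enough. ∎

**Corollary 4.2.** *Let $S=0$, $b=2$, $0<\Lambda\le\frac18$, and let $n\geq2$ be even. Consider the worst case of $\|x_n-x^*\|$ over all unit vectors $f$ and all symmetric $H=M+K$ with $M\in\mathcal M$ and $\|K\|_{HS}\le\Lambda$. Its infimum over all deterministic methods lies between*
$$\frac12\Bigl(\frac{\Lambda^2}{24\,n}\Bigr)^{n/4}\qquad\text{and}\qquad\Bigl(\frac{C\Lambda^2}{n}\Bigr)^{n/4},$$
*where $C$ is an absolute constant. The secant variant of DAISY with unit steps and $\ell=c_g=\infty$ attains the upper bound.*

*Proof.* Use Theorem 4.1 with $N=n/2$ and $\epsilon=\Lambda/\sqrt{3N}$, and Theorem 3.8 with $\kappa=3$ and $c_s<\frac13$. ∎

If $M$ is known and used as the seed, then $\nu_k=K\tilde s_k$, and Lemma 3.5 gives the classical exponent $n/2$. The loss of a factor two in the exponent is thus caused by the lack of information, and no deterministic method avoids it.

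### 4.2 General regularizers

**Theorem 4.3.** *Let $b=4$ and $0<\Lambda\le1$. There are an operator $S$ with $0\preceq S\preceq2I$ and a unit vector $f$ with the following property. For every deterministic method there are $M\in\mathcal M$ and a symmetric $K$ with $\|K\|_{HS}\le\Lambda$ such that $H=S+M+K\succeq I$ and*
$$\|\nabla\mathcal J(x_t)\|\ge\tfrac14\,16^{-t}\qquad\text{for all }t .$$

*Proof.* Let $\eta=\Lambda/100$ and $\eta_t=32^{-t}\eta$. Choose powers of two $n_t\geq2$ with $(t+1)/(n_t-1)\le\eta_{t+1}^2$. Partition the coordinates into blocks that form a rooted tree, where a block at depth $t$ has $n_t$ coordinates and $n_t-1$ children.

On each block $\beta$ take an orthonormal Hadamard basis that contains the positive constant vector $f_\beta$. Assign its other vectors bijectively to the children of $\beta$, and write $h_{\beta'}$ for the vector assigned to the child $\beta'$. Let $T$ exchange $f_{\beta'}$ and $h_{\beta'}$ for every block $\beta'$ other than the root $\Omega_0$, and let $Tf_{\Omega_0}=0$. We put $S=I+T$ and $f=f_{\Omega_0}$.

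Given a method, start from $H_0=S+3I$. After $x_t$ is announced, choose a child $\Omega_t$ of $\Omega_{t-1}$ with $\|\Pi_tP_t\|_{HS}\le\eta_t$. One exists because the squares of these norms over all children sum to at most $t$. Let $Z_t$ multiply by the sign of $h_{\Omega_t}$ on $\Omega_{t-1}$ and by zero elsewhere.

Then $M=3I+\sum_tZ_t$ has entries in $[2,4]$, and $\bar H=S+M$. By (4.1), $K=\sum_tK_t$ satisfies $\|K\|_{HS}\le2\sum_t\eta_t\le\Lambda$. In particular, $H\succeq I$.

The orthonormal vectors $c_{2j}=f_{\Omega_j}$ and $c_{2j+1}=h_{\Omega_{j+1}}$ are supported in $\Omega_j$, and $Z_{j+1}$ exchanges them. With $c_{-1}=0$ it follows that
$$\bar Hc_i=c_{i-1}+4c_i+c_{i+1}.$$
Define $\pi_{-1}=0$, $\pi_0=1$ and $\pi_{i+1}=-4\pi_i-\pi_{i-1}$, so that $|\pi_i|\le4^i$. Fix $t$ and let $v=\sum_{i\le2t}\pi_ic_i$. Then $v^Tf=1$ and $\|v\|\le2\cdot16^t$. The vector $\bar Hv=-\pi_{2t+1}c_{2t}+\pi_{2t}c_{2t+1}$ is supported in $\Omega_t$, so
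$$\|P_t\bar Hv\|\le5\cdot16^t\eta_t\le5\eta .$$

Next, let $c$ be a unit vector supported in $\Omega_j$. The vector $P_iZ_{i+1}c$ vanishes for $i\ne j$ and has norm at most $\eta_j$ for $i=j$. Also $\|Z_{i+1}P_ic\|\le\eta_i\|P_ic\|$, and $\|P_ic\|\le\eta_j$ for $i\le j$. By (4.1),
$$\|Kc\|\le\eta_j+\eta_j\sum_{i\le j}\eta_i+\sum_{i>j}\eta_i\le2\eta_j .$$
Hence $\|Kv\|\le\sum_j5\cdot16^j\cdot2\eta_j=20\eta$, and $\|P_tHv\|\le25\eta\le\frac14$.

Finally, let $g=Hx_t-f$. We may assume $\|g\|\le1$, which implies $\|x_t\|\le2$. Then
$$2\cdot16^t\|g\|\ge|v^Tg|=|(P_tHv)^Tx_t-1|\ge\tfrac12 .\qquad∎$$

**Remark 4.4.** Theorem 4.3 applies to ROSE, to DAISY and to every other deterministic rule for the diagonal. Neither lower bound covers randomized methods, such as those built on stochastic diagonal estimators [1].

## 5 Conclusions

A diagonal seed that is fitted to deflated secant pairs makes structured BFGS superlinearly convergent when the unknown part of the Hessian is diagonal plus compact. Scalar seeds converge only linearly on this class in the worst case. The rate is governed by the singular values of the compact part, and for scalar unknowns its exponent cannot be improved by any deterministic method. The result holds for diagonal regularizers and, with probes, for local ones. It cannot hold for arbitrary regularizers.

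Several questions remain open. We have not shown that the unmodified formulas of ROSE converge superlinearly, nor that restarts can be replaced by a sliding window. We do not know whether probes are needed for the Laplacian. We have not optimized the dependence of the constants on $\kappa$, and the practical performance of deflation remains to be tested.
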